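\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathbb B}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathrm E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\p}{\mathbf p}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bo}{\mathbf 0}
\newcommand{\bn}{\boldsymbol\nu}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
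\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{Global Guarantees for Randomly Perturbed Circumcentering Reflection Methods on Compact Nonconvex Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the circumcentering reflection method (CRM) for a compact set $A$ and an $n$-dimensional affine subspace $B$ that meets it. Suppose that $A$ lies on a sphere centered in $B$, as it does in phase retrieval. We prove that CRM, perturbed by arbitrarily small uniformly distributed errors, reaches any prescribed positive residual with probability one from every starting point. The same holds for every compact set $A$ once a single coordinate is appended to the problem. No convexity, regularity or genericity is assumed, and there may be any number of spurious local minimizers. The expected number of steps is at most $K^n$, where $K$ depends only on the error size and the tolerance, after $A$ is scaled into a unit ball centered in $B$. No method that sees $A$ only through projections can avoid exponential growth in $n$. When $A$ is also semialgebraic and the errors become suitably rare near solutions, the distance to the solution set tends to zero almost surely. For a fixed finite set on a sphere centered in $B$, an exact solution is found in expected time polynomial in the reciprocal of the error size. In contrast, Douglas--Rachford, alternating projections, and every relaxation of CRM with parameter in $\left]0,2\right[\setminus\{1\}$ can be trapped forever in spite of small errors.
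\end{abstract}

\paragraph{Mathematics Subject Classification (MSC 2020):} 90C26, 65K10, 47H10, 60J05

\section{Introduction}\label{s:intro}

Projection methods are a standard tool for the feasibility problem
\begin{equation}\label{e:problem}
\text{find }\ \x\in Z:=A\cap B.
\end{equation}
In this paper $A$ is a compact subset of a finite dimensional Hilbert space $\HH$, $B$ is an affine subspace of dimension $n\ge1$, and $Z\neq\emptyset$. Phase retrieval has this form. So does any consistent problem with finitely many compact constraints, by Pierra's product space formulation \cite{Pierra}. We write $d(\x)$ for the distance from $\x\in B$ to $A$ and call it the \emph{residual}. By compactness, points whose residuals tend to zero approach $Z$.

Much of the interest in the Douglas--Rachford method (DR) comes from the experience that it searches widely and often solves hard nonconvex problems from arbitrary starting points \cite{ERT}. Theorems of this kind are scarce. Global convergence is known for special pairs of sets, such as a sphere and a line \cite{Benoist,BS}, or a half-space and a suitable second set \cite{ABT}. Already for an ellipse and a line one observes periodic attractors \cite{BLSSS}. The general results are local, as in \cite{DIL} for alternating projections, or they give convergence to a stationary point that need not be feasible, as in \cite{LP} for a damped DR.

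The circumcentering reflection method (CRM) was introduced by Behling, Bello-Cruz and Santos \cite{BBS18}, and its convex theory is well developed \cite{ABBIS,BBS21,BC26}. Dizon, Hogan and Lindstrom \cite{DHL} began the nonconvex theory. They related CRM to subgradient projections and the Newton--Raphson method, and obtained local rates for plane curves and lines, and for spheres and subspaces. They also found that CRM is sensitive to numerical error, recommended projecting each iterate back onto $B$, and named phase retrieval as the next problem to study. The link with subgradient projections \cite{Polyak} yields local results in higher dimensions under sharpness and regularity assumptions \cite{CD}. None of these results applies to a distant starting point when $d$ has spurious local minimizers, and in that situation exact CRM can fail on an open set.

\subsubsection*{Goal}

Our goal is to show that arbitrarily small random errors remove every such failure, provided that $A$ lies on a sphere centered in $B$ or that one coordinate is appended to the problem. The second option is available for every compact $A$ and costs no additional projection. In either setting we prove the following.
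\begin{enumerate}[label=(\alph*)]
\item For all $\eps,\delta\in\left]0,1\right]$, CRM with independent errors uniform in a ball of radius $\eps$ reaches residual at most $\delta$ almost surely, from every starting point. If $A$ lies in the unit ball about a point of $B$, the expected number of steps is at most $K(\eps,\delta)^n$ (Theorem~\ref{thm:main}).
\item If $A$ is semialgebraic, and an error occurs at $\x$ only with probability $\exp(-1/d(\x))$, then the distance to $Z$ tends to zero almost surely (Theorem~\ref{thm:convergence}).
\item If $A$ is a fixed finite subset of a sphere centered in $B$, then the method in (a) finds an exact solution in expected time polynomial in $1/\eps$ as $\eps\downarrow0$ (Theorem~\ref{thm:finite}).
\end{enumerate}

Random restarts and annealing \cite{GH} also find global minimizers, but they rely on large jumps or on noise that can overpower the underlying method. Small bounded errors cannot carry an iteration away from an attractor \cite{Ruelle}. The content of (a) is therefore a property of CRM itself: it has no attractor away from the solutions. We show that DR, alternating projections and relaxed CRM all lack this property. The Newton--Raphson method lacks it too. Indeed, no purely iterative rational root finder is generally convergent for complex polynomials of degree at least four \cite{McMullen}. The closest positive result that we know is due to Sumi \cite{Sumi}, who restores almost sure convergence in one complex variable by drawing a relaxation parameter from a sufficiently large disc. To our knowledge, no projection method was previously known to succeed on all consistent compact problems under arbitrarily small bounded perturbations.

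\subsection{Outline}

Section~\ref{s:prelim} recalls CRM and fixes the error model. Section~\ref{s:monotone} introduces the extra coordinate and a quantity that CRM never decreases. In Section~\ref{s:escape} we show how small errors can steer CRM to any prescribed residual, and we deduce the main theorem. Sections~\ref{s:semialgebraic} and \ref{s:finite} treat semialgebraic and finite sets. Section~\ref{s:examples} contains the counterexamples for other methods, and Section~\ref{s:conclusion} discusses the limits of the results.

\section{Preliminaries}\label{s:prelim}

We place the origin in $B$. The closed ball in $B$ with center $\x$ and radius $r$ is $\BB_r(\x)$, and gradients are taken within $B$. The set of nearest points to $\x$ in $A$ is $\PP_A\x$, and $P_A$ is any Borel selector of $\PP_A$. The reflectors are $R_A=2P_A-\Id$ and $R_B=2P_B-\Id$, and the DR operator is $T_{A,B}=\frac12(\Id+R_BR_A)$. Whenever a point $\p\in A$ is under discussion, we write
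\[
\ba:=P_B\p\qquad\text{and}\qquad h:=\|\p-\ba\|.
\]

\subsection{Circumcentering}

CRM sends $\x$ to the circumcenter of $\x$, $R_A\x$ and $R_BR_A\x$. As in \cite{DHL}, we take a DR step when these points are colinear, and we project the result onto $B$.

Let $\x\in B$ and $\p=P_A\x$. If $\x\ne\ba$ and $h>0$, the circumcenter is the point where the line through $\x$ and $\ba$ meets the hyperplane through $\p$ orthogonal to $\x-\p$. Otherwise the three points are colinear, and $P_BT_{A,B}\x=\ba$. The update is therefore $C\x:=C_{P_A\x}\x$, where
\begin{equation}\label{e:CRM}
C_\p\x:=\ba-\frac{h^2}{\|\x-\ba\|^2}(\x-\ba)\quad(\x\neq\ba),\qquad C_\p\ba:=\ba.
\end{equation}
This formula is well known; compare \cite{ABBIS,DHL} and the extrapolated step of \cite{Pierra}.

\subsection{Errors and traps}

We study the Markov chain
\begin{equation}\label{e:chain}
\x_{k+1}=C(\x_k+\e_k),\qquad \x_0\in B.
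\end{equation}
Given the past, the error $\e_k\in B$ has law $Q(\x_k,\cdot)$, where $Q$ is a Borel probability kernel. The basic case is $Q(\x,\cdot)=U_\eps$, the uniform distribution on $\BB_\eps(\bo)$.

\begin{definition}[Trap]
A \emph{trap} for a map $F:B\to B$ is a nonempty closed set $W\subset B\setminus Z$ such that $F(W+\BB_\eps(\bo))\subset W$ for some $\eps>0$.
\end{definition}

For example, suppose that $F$ is smooth near a cycle disjoint from $Z$, and that the product of its Jacobians along the cycle has spectral radius less than one. Then a suitable neighbourhood of the cycle is a trap.

\section{Spheres, hyperplanes and an extra coordinate}\label{s:monotone}

We work under one of two conditions. Each comes with a function $q$ that vanishes on $A$.
\begin{enumerate}
\item[(S)] $A$ is contained in the unit sphere of $\HH$. We set $q(\x):=\frac12(\|\x\|^2-1)$.
\item[(H)] $A$ is contained in the unit ball of $\HH$ and in the hyperplane $\bn^\perp$, for some unit vector $\bn\in B$. We set $q(\x):=\langle\bn,\x\rangle$.
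\end{enumerate}

Up to scaling, (S) holds for every phase retrieval problem with $A=\{\y:|y_i|=b_i\text{ for all }i\}\neq\{\bo\}$ and $B$ the range of a real or complex measurement matrix. It also holds in the product space whenever each constraint set has constant norm, as do sets of sign vectors, permutation matrices and unitary matrices.

Condition (H) can always be arranged. After scaling, replace $\HH$, $A$ and $B$ by $\HH\times\R$, $A\times\{0\}$ and $B\times\R$. The solutions are unchanged, and \eqref{e:CRM} becomes
\begin{equation}\label{e:lift}
(\x,s)\ \mapsto\ (\ba,0)-\frac{h^2}{\|\x-\ba\|^2+s^2}\,(\x-\ba,s),\qquad \p=P_A\x.
\end{equation}
For $s=0$ this is the original method. For fixed $\p$ with $h>0$, the map $C_\p$ is a M\"obius involution, and \eqref{e:lift} is its classical Poincar\'e extension up to the sign of $s$ \cite{Beardon}. Extra variables have been used elsewhere to remove spurious local minimizers \cite{LSLS}. Ours leaves all of them in place.

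Under (S) or (H), define
\[
\varphi_\p(\x):=\frac{q(\x)}{\|\x-\p\|^2},\qquad
\Phi(\x):=\frac{|q(\x)|}{d(\x)^2}=\max_{\p\in A}|\varphi_\p(\x)|\qquad(\x\in B\setminus Z),
\]
and put $\Phi:=\infty$ on $Z$.

\begin{lemma}[A monotone quantity]\label{lem:monotone}
Assume (S) or (H). Let $\x\in B$, $\p\in\PP_A\x$ and $\x_+=C_\p\x$. Then $\Phi(\x_+)\ge\Phi(\x)$. If $\x\neq\ba$ and $\x_+\notin Z$, then $0<d(\ba)\le h$ and
\begin{equation}\label{e:gain}
\Phi(\x_+)\ge\frac{h^2}{d(\ba)^2}\,\Phi(\x).
\end{equation}
\end{lemma}
\begin{proof}
The first claim is trivial if $\x=\ba$ or $\x_+\in Z$, so we prove the second. Here $h>0$. Put $\kappa=h^2/\|\x-\ba\|^2$. From \eqref{e:CRM},
\begin{equation}\label{e:identities}
\kappa\x+\x_+=(1+\kappa)\ba,\qquad \|\x_+-\p\|^2=(1+\kappa)h^2=\kappa\, d(\x)^2.
\end{equation}
We claim that $q(\x_+)=-\kappa q(\x)$. Under (H) this holds because $q$ is linear and $q(\ba)=q(\p)=0$. Under (S) it follows from
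\[
\kappa\|\x\|^2+\|\x_+\|^2=(1+\kappa)\|\ba\|^2+(\kappa+\kappa^2)\|\x-\ba\|^2=(1+\kappa)(\|\ba\|^2+h^2)=1+\kappa .
\]
The function $\beta(\y)=\|\y-\p\|^2-d(\y)^2$ is a maximum of affine functions, so it is convex, and $\beta(\x)=0$. Hence $(1+\kappa)\beta(\ba)\le\beta(\x_+)$. By \eqref{e:identities}, this says that
\[
d(\x_+)^2\le(1+\kappa)d(\ba)^2=\kappa\, d(\x)^2\,d(\ba)^2/h^2 .
\]
Together with the claim, this gives $d(\ba)>0$ and \eqref{e:gain}. Finally, $d(\ba)\le\|\ba-\p\|=h$.
\end{proof}

We record some elementary facts. The function $\varphi_\p$ equals $\frac12+\langle\p,\x-\p\rangle/\|\x-\p\|^2$ under (S), and $\langle\bn,\x-\p\rangle/\|\x-\p\|^2$ under (H). Consequently
\begin{equation}\label{e:bounds}
\Phi\le\tfrac12+d^{-1},\qquad \|\nabla\varphi_\p\|=O(d^{-2}),\qquad \|\nabla^2\varphi_\p\|=O(d^{-3}),
\end{equation}
with absolute constants. Differentiation within $B$ gives
\begin{equation}\label{e:gradient}
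\nabla\varphi_\p(\x)=\frac{\nabla q(\x)-2\varphi_\p(\x)(\x-\ba)}{\|\x-\p\|^2}.
\end{equation}
Since $\|\ba\|\le1$ and $h\le1$, we also have
\begin{equation}\label{e:return}
\|\x\|>3\ \text{ and }\ \|\w-\x\|\le1\quad\implies\quad\|C_\p\w\|\le2\quad\text{for all }\p\in A.
\end{equation}

\section{Escaping spurious local minimizers}\label{s:escape}

\subsubsection*{Comparing approaches}

Benoist's global analysis of DR \cite{Benoist} rests on a Lyapunov function. Lemma~\ref{lem:monotone} cannot suffice in the same way. Suppose that $h>0$ and that $\p$ is the only nearest point to $\ba$. Then $C$ exchanges the points $\ba/(1\pm h)$ under (S), and the points $\ba\pm h\bn$ under (H). If $A$ is finite, all nearby points also have period two.

However, this cycle is never isolated. The nearest point does not change along a ray from the origin under (S), or along a line parallel to $\bn$ under (H). The cycle therefore belongs to a continuous family of cycles, and small errors can move the iterates along it. Under (S) the family leads to the origin, where all points of $A$ are equally near. Under (H) it leads to the pole $\ba$ of \eqref{e:CRM}, where small errors produce large jumps.

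Our plan is to use the errors first to increase $\Phi$, until we are close to such a cycle, and then to follow the family to its end. Since $P_A$ may be discontinuous, we must do so robustly.

\subsection{Auxiliary results on steering}

Fix $0<\eps\le\delta\le1$ and a solution $\z\in Z$.

\begin{definition}[Steering with accuracy $\eta$]
Let $0<\eta\le\eps/8$. A \emph{position} is a point $\x\in B$, and it is \emph{won} if $d(\x)\le\delta$. In one \emph{move} we choose a \emph{target} $\bt\in\BB_{\eps/2}(\x)$. An adversary then chooses $\w\in\BB_\eta(\bt)$ and $\p\in\PP_A\w$, and the new position is $C_\p\w$.
\end{definition}

Our strategy may depend on $A$ and $\z$, since it is only a device for bounding probabilities. Until the end of the proof of Proposition~\ref{prop:flat}, the constants $c>0$ and $O(\cdot)$ depend only on $\eps$ and $\delta$. In particular, they are independent of $A$, $B$ and the dimensions. We stop at the first won position, so we may assume that every position we meet has $d>\delta$. Then $d>\delta/4$ on $\BB_{3\eps/4}(\x)$. By Lemma~\ref{lem:monotone} and \eqref{e:bounds}, a move with target $\bt$ leads to a position $\x'$ with
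\begin{equation}\label{e:move}
\Phi(\x')\ge\Phi(\bt)-O(\eta).
\end{equation}

Under (H), let $\pi\x:=\x-q(\x)\bn$ and $\psi(\x):=\|\pi\x-\z\|^2$. Under (S), let $\psi:=0$. For $\mu\ge0$ and $\gamma>0$, call $\bt\in B$ a \emph{$(\mu,\gamma)$-peak} if $\|\bt\|\le4$, $d(\bt)\ge\delta/2$ and
\[
\Phi+\mu\psi\le(\Phi+\mu\psi)(\bt)+\gamma\quad\text{on }\BB_{\eps/8}(\bt).
\]
Call $\p\in A$ \emph{$\gamma$-nearest} to $\bt$ if $\|\bt-\p\|^2\le d(\bt)^2+\gamma$. The next lemma takes the place of continuity of the projection.

\begin{lemma}[Projections at a peak]\label{lem:peak}
Let $\mu$ and $\gamma$ be small in terms of $\eps$ and $\delta$, and let $\bt$ be a $(\mu,\gamma)$-peak. Then $\Phi(\bt)\ge c$ and $|q(\bt)|\ge c$, and every $\p$ that is $\gamma$-nearest to $\bt$ satisfies
\begin{equation}\label{e:peak}
\ba=\bt-\frac{d(\bt)^2}{2q(\bt)}\nabla q(\bt)-\frac{\mu\, d(\bt)^2}{2\Phi(\bt)}\nabla\psi(\bt)+O(\sqrt\gamma).
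\end{equation}
\end{lemma}
\begin{proof}
On $\BB_{\eps/8}(\bt)$ we have $\delta/4\le d\le6$, and this ball contains a point where $|q|\ge\eps/16$. As $0\le\psi$ and $\psi(\bt)\le25$, we get $\Phi(\bt)\ge\eps/576-25\mu-\gamma\ge c$. Then also $|q(\bt)|=\Phi(\bt)d(\bt)^2\ge c$.

Let $f=\operatorname{sign}(q(\bt))\varphi_\p+\mu\psi$. We have $f\le\Phi+\mu\psi$, and the difference at $\bt$ is $O(\gamma)$. Thus $f\le f(\bt)+O(\gamma)$ on the ball, where $\nabla^2f=O(1)$ by \eqref{e:bounds}. A step of length $\sqrt\gamma$ in the direction of $\nabla f(\bt)$ now shows that $\nabla f(\bt)=O(\sqrt\gamma)$. Insert \eqref{e:gradient}, solve for $\ba$, and use $\|\bt-\p\|^2=d(\bt)^2+O(\gamma)$.
\end{proof}

\subsection{Steering to a small residual}

\begin{proposition}[The sphere]\label{prop:sphere}
Under (S), there are $\eta>0$ and $L\in\mathbb N$, depending only on $\eps$ and $\delta$, such that we can win from every position in at most $L$ moves.
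\end{proposition}
\begin{proof}
We choose $\gamma$ small, and then $\eta$ small in terms of $\gamma$.

\textbf{Step 1: reaching a peak.} If $\|\x\|>3$, we target $\x$ itself, and the next position has norm at most $2$ by \eqref{e:return}. If $\|\x\|\le3$ and $\x$ is not a $(0,\gamma)$-peak, we target a point $\bt\in\BB_{\eps/8}(\x)$ with $\Phi(\bt)>\Phi(\x)+\gamma$. By \eqref{e:move}, any two consecutive moves of this kind raise $\Phi$ by at least $\gamma/2$. Since $0\le\Phi\le2/\delta$ at our positions, after $O(1/\gamma)$ moves the position $\x$ is a $(0,\gamma)$-peak with $\|\x\|\le3$.

\textbf{Step 2: reaching $\BB_{\eps/4}(\bo)$.} We may assume that $\x=r\bu$, where $\|\bu\|=1$ and $\eps/4<r\le3$. Let $\p$ be $\gamma$-nearest to $\x$. By \eqref{e:peak}, $\ba=\lambda\bu+O(\sqrt\gamma)$, where
\[
(r^2-1)\lambda=r\bigl(r^2-1-d(\x)^2\bigr).
\]
As $\|\p\|=1$, we also have $d(\x)^2=r^2+1-2r\lambda+O(\sqrt\gamma)$. Eliminating $d(\x)$ yields
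\begin{equation}\label{e:spheresite}
\ba=\rho\bu+O(\sqrt\gamma),\qquad h^2=1-\rho^2+O(\sqrt\gamma),\qquad\text{where }\rho:=\frac{2r}{1+r^2}.
\end{equation}
Consider the involution
\[
g(\tau):=\rho-\frac{1-\rho^2}{\tau-\rho},
\]
which exchanges $r$ and $1/r$. Let $r_0=\min\{r,1/r\}$ and $I=[\eps/8,r_0]$. Since $|q(\x)|\ge c$, we have $\eps/4<r_0\le1-c$. Moreover $g(I)\subset[1/\rho,1/r_0]$, and
\[
\rho-r_0=\frac{r_0(1-r_0^2)}{1+r_0^2}\ge c,\qquad \frac1\rho-\rho\ge\frac{(1-r_0)^2}{1+r_0^2}\ge c .
\]
Hence $|\tau-\rho|\ge c$ for all $\tau\in I\cup g(I)$.

Suppose that we target $\tau\bu$ for such a $\tau$. The adversary's point $\p$ maximizes $\langle\cdot,\w\rangle$ over $A$. It therefore maximizes $\langle\cdot,\bu\rangle$ up to an error $2\eta/\tau$, and so it is $\gamma$-nearest to $\x$. By \eqref{e:CRM} and \eqref{e:spheresite}, the new position is $g(\tau)\bu+O(\sqrt\gamma)$. For small $\gamma$, it lies within $\eps/8$ of $g(\tau)\bu$.

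Choose $r_0=\tau_0>\tau_1>\dots>\tau_J=\eps/8$ with gaps at most $\eps/4$ and $J=O(1)$. If $r>1$, first target $\x=g(r_0)\bu$. Then use the targets
\[
\tau_0\bu,\ \ g(\tau_0)\bu,\ \ \tau_1\bu,\ \ g(\tau_1)\bu,\ \ \dots,\ \ \tau_J\bu,\ \ g(\tau_J)\bu .
\]
Each is within $\eps/2$ of the current position. The last move ends within $\eps/8$ of $\tau_J\bu$, and so in $\BB_{\eps/4}(\bo)$.

\textbf{Step 3: selecting the solution.} Target $\eps\z/4$. Then $\langle\p,\z\rangle\ge1-8\eta/\eps$, so $h\le\|\p-\z\|=O(\sqrt\eta)$ and $\|\w-\ba\|\ge\frac12$. The new position is within $h+2h^2\le\delta$ of $\p$, and is won.
\end{proof}

Under (H) there is no point at which all of $A$ is equally near. We shall instead make one long jump from near the pole. The term $\mu\psi$ serves to aim that jump at $\z$.

\begin{proposition}[The hyperplane]\label{prop:flat}
The conclusion of Proposition~\ref{prop:sphere} also holds under (H).
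\end{proposition}
\begin{proof}
First consider any $(\mu,\gamma)$-peak $\bt=\bb+s\bn$, where $\bb=\pi\bt$ and $\mu\ge0$, $\gamma>0$ are small. Put $\theta=\mu\,d(\bt)^2/\Phi(\bt)$. By Lemma~\ref{lem:peak} and \eqref{e:bounds}, $|s|\ge c$ and $c\mu\le\theta=O(\mu)$. Let $\p$ be $\gamma$-nearest to $\bt$. The vectors $\ba$, $\bb$ and $\z$ are orthogonal to $\bn$, so the $\bn$-component of \eqref{e:peak} gives $d(\bt)^2=2s^2+O(\sqrt\gamma)$. The other component, together with $h^2=\|\bt-\p\|^2-\|\bt-\ba\|^2$, gives
\begin{equation}\label{e:flatsite}
\ba=\bb-\theta(\bb-\z)+O(\sqrt\gamma),\qquad h^2=s^2-\theta^2\|\bb-\z\|^2+O(\sqrt\gamma).
\end{equation}
Suppose that we target a point $\bb+\tau\bn$. Then $\PP_A\w=\PP_A\pi\w$ and $\|\pi\w-\bb\|\le\eta$. If $\eta$ is small in terms of $\gamma$, the adversary's point is $\gamma$-nearest to $\bt$ and satisfies \eqref{e:flatsite}. In particular, for $|\tau|\ge\min\{|s|,\eps/8\}$,
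\begin{equation}\label{e:flip}
\text{the target }\ \bb+\tau\bn\ \text{ leads to the position }\ \bb-\frac{s^2}{\tau}\bn+O(\mu+\sqrt\gamma).
\end{equation}

We now choose $\mu>0$ small, then $\gamma$ small in terms of $\mu$, and then $\eta$ small in terms of $\gamma$.

\textbf{Step 1: coming within $\eps/4$ of a $(\mu,\gamma)$-peak.} By \eqref{e:return}, we may assume that the position satisfies $\|\x\|\le3$. Let $V(\x)$ be the maximum of $\Phi+\mu\psi$ on $\BB_{\eps/4}(\x)$, so that $0\le V(\x)=O(1)$. If a maximizer is a $(\mu,\gamma)$-peak, we are done. Otherwise there is $\bt'\in\BB_{3\eps/8}(\x)$ with
\[
(\Phi+\mu\psi)(\bt')>V(\x)+\gamma .
\]
We show that at most two moves then lead to a position $\x'$ with $\|\x'\|\le3$ and $V(\x')\ge V(\x)+\gamma/2$. This can happen only $O(1/\gamma)$ times.

Suppose that $\Phi\ge V(\x)+\gamma$ at some point of $\BB_{\eps/2}(\x)$. We target that point. If the new position has norm greater than $3$, we make a second move with that position as target. By \eqref{e:return} and \eqref{e:move}, $\|\x'\|\le3$ and $V(\x')\ge\Phi(\x')\ge V(\x)+\gamma/2$.

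If there is no such point, then $\Phi<V(\x)+\gamma<\Phi(\bt')+25\mu$ on $\BB_{\eps/8}(\bt')$. Thus $\bt'=\bb'+s'\bn$ is a $(0,25\mu)$-peak, and \eqref{e:flatsite} and \eqref{e:flip} apply to it with the parameters $(0,25\mu)$. We target $\bb'+s'\bn$ and then $\bb'-s'\bn$, and arrive at $\x'=\bt'+O(\sqrt\mu)$. Hence $\bt'\in\BB_{\eps/4}(\x')$, and $V(\x')>V(\x)+\gamma$. By \eqref{e:flatsite}, $\|\bt'\|^2=\|\ba\|^2+h^2+O(\sqrt\mu)\le2$, and so $\|\x'\|\le3$.

\textbf{Step 2: approaching the pole.} Let $\bb+s\bn$ be the $(\mu,\gamma)$-peak found in Step~1. Changing the sign of $\bn$ if necessary, we assume that $s>0$. Choose $s=\tau_0\ge\dots\ge\tau_J=\min\{s,\eps/8\}$ with gaps at most $\eps/4$ and $J=O(1)$. For $j=0,\dots,J$, target $\bb+\tau_j\bn$ and then $\bb-(s^2/\tau_j)\bn$. The error term in \eqref{e:flip} is at most $\eps/8$, so these moves are allowed, and they end in $\BB_{\eps/4}(\bb)$.

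\textbf{Step 3: the jump.} Let $\ba_*$ and $h_*^2$ denote the main terms in \eqref{e:flatsite}, and define $\tau_*>0$ by
\[
\tau_*^2=\frac{\theta\,(s^2-\theta\|\bb-\z\|^2)}{1-\theta}.
\]
Then $c\sqrt\mu\le\tau_*=O(\sqrt\mu)$, so we may target $\w_*=\bb+\tau_*\bn$. We have
\[
\|\w_*-\ba_*\|^2=\theta^2\|\bb-\z\|^2+\tau_*^2=\frac{\theta}{1-\theta}h_*^2,
\]
and therefore
\[
\ba_*-\frac{h_*^2}{\|\w_*-\ba_*\|^2}(\w_*-\ba_*)=\z-\frac{1-\theta}{\theta}\tau_*\bn=:\bv .
\]
By \eqref{e:flatsite} and $\|\w_*-\ba_*\|\ge c\sqrt\mu$, the new position is $\bv+O(\sqrt\gamma/\mu)$. For small $\gamma$, we may thus target $\bv$. In that last move $\|\pi\w-\z\|\le\eta$, so $h\le\|\p-\pi\w\|\le\eta$. Also $|q(\bv)|\ge c/\sqrt\mu\ge2$, so $\|\w-\ba\|\ge1$. The final position is within $h+h^2\le\delta$ of $\p$, and is won.
\end{proof}

\subsection{The global guarantee}

\begin{theorem}\label{thm:main}
Let $A$ be compact with $A\cap B\ne\emptyset$, and assume (S) or (H). Let $\eps,\delta,\alpha\in\left]0,1\right]$, and suppose that
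\[
Q(\x,\cdot)\ge\alpha\,U_\eps\qquad\text{whenever }d(\x)>\delta .
\]
For the iteration \eqref{e:chain}, put $N_\delta:=\inf\{k:d(\x_k)\le\delta\}$. Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $\x_0\in B$, the time $N_\delta$ is almost surely finite, and
\[
\E\,N_\delta\le K^n\alpha^{-K},
\]
where $K$ depends only on $\eps$ and $\delta$.
\item The map $C$ has no trap.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Take $\eta$ and $L$ from Proposition~\ref{prop:sphere} or \ref{prop:flat}, applied with $\min\{\eps,\delta\}$ in place of $\eps$. At a position $\x$ that is not won, the ball $\BB_\eta(\bt)$ about any allowed target lies in $\BB_\eps(\x)$. So $\x+\e$ falls in that ball with probability at least $\alpha\eta^n$. By induction on $j$, if we can win from $\x$ in at most $j$ moves, then the chain started at $\x$ has $N_\delta\le j$ with probability at least $(\alpha\eta^n)^j$. This applies with $j=L$ at every point. By the Markov property,
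\[
\Pr(N_\delta>iL)\le\bigl(1-(\alpha\eta^n)^L\bigr)^i\qquad(i\in\mathbb N).
\]
Hence $\E\,N_\delta\le L(\alpha\eta^n)^{-L}$, and we may take $K=L\eta^{-L}$.

(ii): Start the chain in a trap, with errors uniform in a sufficiently small ball. By (i), the trap contains points of arbitrarily small residual. Being closed, it meets $Z$, which is a contradiction.
\end{proof}

\begin{corollary}[Arbitrary compact constraints]\label{cor:general}
Let $A_1,\dots,A_m$ be compact subsets of the unit ball of $\R^n$ with a common point, and let $\eps,\delta\in\left]0,1\right]$. Starting from any $(\x,s)\in\R^{n+1}$, repeat the following step. Add an independent error, uniform in the ball of radius $\eps$ in $\R^{n+1}$, and apply \eqref{e:lift} with
\[
\ba=\frac1m\sum_{i=1}^mP_{A_i}\x,\qquad h^2=\frac1m\sum_{i=1}^m\|P_{A_i}\x-\ba\|^2 .
\]
The expected number of steps until $\frac1m\sum_i\operatorname{dist}(\x,A_i)^2\le\delta^2$ is at most $K(\eps,\delta)^{n+1}$.
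\end{corollary}
\begin{proof}
Give $(\R^n)^m$ the averaged inner product. Let $A=\prod_iA_i$, let $B$ be the diagonal, and append a coordinate. Then (H) holds, and Theorem~\ref{thm:main} applies with $\alpha=1$.
\end{proof}

\begin{remark}[Exponential growth in $n$ is unavoidable]
In $\R^n\times\R$, let $B=\R^n\times\{0\}$ and
\[
A=\{(\bu,\pm1)/\sqrt2:\|\bu\|=1\}\cup\{(\z,0)\},
\]
where $\z$ is a uniformly random unit vector. Then (S) holds. Break ties against $(\z,0)$. The projection of $(\x,x')$ is the same as if $(\z,0)$ were absent, unless $\langle\z,\x\rangle>\|\x\|/\sqrt2$. The same inequality is necessary for $(\x,0)$ to have residual at most $\frac12$. For fixed $\x$, it has probability at most $e^{-n/4}$ \cite{Ball}. A method that knows $A$ only through $j$ projections therefore outputs a point of residual at most $\frac12$ with probability at most $(j+1)e^{-n/4}$.
\end{remark}

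\section{Convergence for semialgebraic sets}\label{s:semialgebraic}

To pass from small residuals to convergence, we let the errors become rare near $Z$. We use the following standard facts \cite{BCR}. Semialgebraic families of nonempty sets have semialgebraic selections. A semialgebraic subset of $\R$ is a finite union of points and intervals. A semialgebraic function on $\left]0,\tau_0\right[$ has a convergent Puiseux expansion at $0$.

Part (i) of the next lemma is a \L ojasiewicz inequality, and its proof follows Kurdyka \cite{Kurdyka}. Such inequalities were applied to alternating projections in \cite{DIL}.

\begin{lemma}[Exact steps near the solutions]\label{lem:local}
Assume (S) or (H), and let $A$ be semialgebraic. There are $d_0,\theta\in\left]0,1\right[$ and $\ell>0$ such that the following hold whenever $\x\in B$, $0<d(\x)\le d_0$, $\p\in\PP_A\x$ and $\x_+=C_\p\x$.
\begin{enumerate}[label=(\roman*)]
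\item $\|\x-\ba\|\ge d(\x)^{1+\theta}$.
\item $\|\x_+-\x\|\le d(\x)^{1-\theta}$ and $d(\x_+)\le h^{1-\theta}\le d(\x)^{1-\theta}$.
\item $\Phi(\x_+)\ge(1+d(\x_+)^\ell)\,\Phi(\x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): We may assume that $d$ takes all small positive values, since otherwise the lemma is vacuous for small $d_0$. Select semialgebraically a pair $(\x(\tau),\p(\tau))$ that minimizes $\|\x-\ba\|$ subject to $d(\x)=\tau$ and $\p\in\PP_A\x$. For small $\tau$ this curve is smooth and bounded. Its Puiseux expansion gives $\|\x'(\tau)\|\le\tau^{-\theta}$ for some $\theta\in\left]0,1\right[$. Since $\p(\tau)$ is a nearest point, $\langle\p',\x-\p\rangle=0$. Differentiating $\|\x-\p\|^2=\tau^2$ yields
\[
\tau=\langle\x',\x-\ba\rangle\le\tau^{-\theta}\|\x-\ba\| .
\]

(ii): We have $\|\x_+-\x\|=d(\x)^2/\|\x-\ba\|$ and $\|\x_+-\p\|=h\,d(\x)/\|\x-\ba\|$. Now use (i) and $h\le d(\x)$.

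(iii): Every $\p\in A$ with $0<h\le d_0$ satisfies $d(\ba)<h$, because otherwise (i) would fail at $\x=\ba$. So the semialgebraic function $\tau\mapsto\min\{h-d(\ba):\p\in A,\ h=\tau\}$ is positive for small $\tau>0$ in its domain. After decreasing $d_0$, it is at least $\tau^{\ell_1}$ for $\tau\le d_0$ and some $\ell_1>0$. If $\x_+\in Z$ there is nothing to prove. Otherwise, by (ii), the factor in \eqref{e:gain} is at least $1+h^{\ell_1}\ge1+d(\x_+)^{\ell_1/(1-\theta)}$.
\end{proof}

\begin{theorem}\label{thm:convergence}
Let $A$ be compact and semialgebraic with $A\cap B\neq\emptyset$. Assume (S) or (H), and let $\eps\in\left]0,1\right]$. In \eqref{e:chain}, draw $\e_k$ from $U_\eps$ with probability $\exp(-1/d(\x_k))$, read as $0$ on $Z$, and otherwise put $\e_k=\bo$. Then, for every $\x_0\in B$, almost surely only finitely many errors are nonzero and
\[
\operatorname{dist}(\x_k,Z)\to0 .
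\]
If $Z$ is finite, then $(\x_k)$ converges almost surely to a point of $Z$.
\end{theorem}
\begin{proof}
Let $M\ge2/d_0$, and let $\y_{j+1}=C\y_j$ be an exact orbit with $\Phi(\y_0)\ge M$. By Lemma~\ref{lem:monotone} and \eqref{e:bounds}, $d(\y_j)\le2/\Phi(\y_j)\le d_0$ for all $j$. Lemma~\ref{lem:local}(iii) gives
\[
\frac1{\Phi(\y_j)}-\frac1{\Phi(\y_{j+1})}\ge\frac{d(\y_{j+1})^\ell}{\Phi(\y_{j+1})}\ge\frac12d(\y_{j+1})^{\ell+1}.
\]
Hence $\sum_{j\ge1}d(\y_j)^{\ell+1}\le2/M$. Fix $M$ so large that this implies $\sum_{j\ge1}\exp(-1/d(\y_j))\le\frac12$. Whenever $\Phi(\x_k+\e_k)\ge M$, there is then no later error with conditional probability at least $\frac12$.

Let $\delta=\min\{\eps,1/(16M)\}$. If $d(\x)\le\delta$, then $\BB_\delta(\x)$ contains a ball of radius $\delta/4$ on which $|q|\ge\delta/4$. On that ball $d\le2\delta$, and so $\Phi\ge M$. Thus each error made at a point with $d\le\delta$ is the last error with conditional probability at least $\frac12(\delta/(4\eps))^n$. Almost surely there are only finitely many such errors. By the conditional Borel--Cantelli lemma,
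\begin{equation}\label{e:BC}
\sum_{k:\ d(\x_k)\le\delta}\exp(-1/d(\x_k))<\infty\quad\text{almost surely}.
\end{equation}
So for all large $k$, the inequality $d(\x_k)\le\delta$ implies both $\e_k=\bo$ and $d(\x_k)^{1-\theta}\le\delta$. By Lemma~\ref{lem:local}(ii), it then implies $d(\x_{k+1})\le\delta$.

By Theorem~\ref{thm:main} with $\alpha=\exp(-1/\delta)$ and the Markov property, $d(\x_k)\le\delta$ holds infinitely often. It therefore holds for all large $k$. Hence the errors cease, and $d(\x_k)\to0$ by \eqref{e:BC}. Finally, $\|\x_{k+1}-\x_k\|\to0$ by Lemma~\ref{lem:local}(ii), which gives convergence when $Z$ is finite.
\end{proof}

\section{Finite sets: polynomial dependence on the error size}\label{s:finite}

The proof of Theorem~\ref{thm:main} waits for a long run of favourable errors. For finite subsets of a sphere, ordinary diffusion can do almost all of the work. We use a standard barrier argument. Here $\E_i$ denotes conditional expectation given the past at time $i$.

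\begin{lemma}[Exit from an interval]\label{lem:exit}
Given $c_1,K_1>0$, there are $\ell,M,K_2>0$ with the following property. Let $\eps>0$ and $M\eps^2\le s_-<s_+\le K_1$. Let $(S_i)$ be an adapted process started in $\left]s_-,s_+\right[$, and let $i_*$ be its exit time from that interval. Suppose that, for $i<i_*$,
\[
|S_{i+1}|\le K_1,\qquad S_{i+1}\le S_i+K_1\eps^2+\eps\xi_i,\qquad \E_i\xi_i=0,\qquad \E_i|\xi_i|\ge c_1\sqrt{S_i}.
\]
Then
\[
\E\,i_*\le K_2\,s_-^{-\ell-1}\eps^{-2}\qquad\text{and}\qquad\Pr(S_{i_*}\le s_-)\ge s_-^{\ell+1}(s_+-S_0)/K_2 .
\]
\end{lemma}
\begin{proof}
Choose $\ell$ with $c_1^2\ell^2/4-K_1\ell\ge1$. Let $F(S)=S^{-\ell}$ for $S\ge s_-/2$, and continue $F$ to the left by its tangent line. Then $F$ is positive, convex and decreasing, and it is $O(s_-^{-\ell-1})$ on $[-K_1,K_1]$.

For $i<i_*$, put $y=S_i+K_1\eps^2$ and $r=c_1\eps\sqrt{S_i}$. If $M$ is large, then $F''\ge\Lambda:=\frac12\ell^2S_i^{-\ell-2}$ on $[y-r,y+r]$. By convexity,
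\[
F(y+v)\ge F(y)+F'(y)v+\Lambda\bigl(r|v|-r^2/2\bigr)\qquad(v\in\R).
\]
Taking $v=\eps\xi_i$, we obtain
\[
\E_iF(S_{i+1})\ge F(y)+\Lambda r^2/2\ge F(S_i)+\eps^2S_i^{-\ell-1}\ge F(S_i)+\eps^2K_1^{-\ell-1}.
\]
Optional stopping gives the bound on $\E\,i_*$. It also gives $S_0^{-\ell}\le s_+^{-\ell}+O(s_-^{-\ell-1})\Pr(S_{i_*}\le s_-)$, which implies the second bound.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $A$ be finite with $A\cap B\neq\emptyset$, assume (S), and let the errors in \eqref{e:chain} be independent with law $U_\eps$. There are $K,\eps_0>0$, depending on $A$ and $B$, such that
\[
\E\inf\{k:\x_k\in A\cap B\}\le\eps^{-K}\qquad\text{for all }\x_0\in B\text{ and }0<\eps\le\eps_0 .
\]
\end{theorem}
\begin{proof}
In this proof constants may depend on $A$ and $B$, and $\eps$ is small. If the selected nearest point lies in $B$, the next iterate is a solution. Until then the chain agrees with a chain for $A':=A\setminus B$, which we may assume to be nonempty. Fix $\z\in Z$. On $\BB_{\eps^3}(\eps\z/4)$ the only nearest point in $A$ is $\z$. It therefore suffices to bound the time until $\x_k+\e_k$ enters this ball in the chain for $A'$.

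From now on, $\Phi$, $C$ and nearest points refer to $A'$. Lemma~\ref{lem:monotone} still applies, and the first two derivatives of each $\varphi_\p$ are bounded on $B$. Expanding \eqref{e:gradient} with $2\langle\x,\x-\ba\rangle=\|\x-\p\|^2+2q(\x)$ gives
\begin{equation}\label{e:eikonal}
\|\x-\p\|^4\,\|\nabla\varphi_\p(\x)\|^2=1-4h^2\varphi_\p(\x)^2 .
\end{equation}
So $|\varphi_\p|\le1/(2h)$, with equality exactly at the critical points of $\varphi_\p$. By \eqref{e:gradient} there are at most two of these. They are nondegenerate, since the Hessian there is $(1-2\varphi_\p)\Id/\|\x-\p\|^2$. Indeed, $2\varphi_\p=1$ would force $h=1$ and $\ba=\bo$, and in that case $2\varphi_\p<1$ everywhere. Call a critical point of $\varphi_\p$ a \emph{summit} if all of its nearest points project to $\ba$ in $B$.

A \emph{directed step} is the event that $\x_k+\e_k$ lies within $\eps^3$ of a chosen target in $\BB_{\eps/2}(\x_k)$. It has probability $\eps^{2n}$. We describe an \emph{attempt}, consisting of $O(1)$ directed steps and several applications of Lemma~\ref{lem:exit}. An application is skipped if its process already starts at or below $s_-$. The attempt is abandoned if a directed step fails or a process exits at the upper end.

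\textbf{Step 1: coming within $\eps/4$ of a summit.} Let $\sigma_1<\dots<\sigma_J$ be the values of $1/(2h)$ on $A'$, and put $\sigma_0=-1$. Suppose that $\|\x\|\le3$ and $\Phi(\x)\ge\sigma_{j-1}+\eps^2$. For $j=1$ this holds after at most one step, by \eqref{e:return}. We shall either come within $\eps/4$ of a summit or reach the same situation with $j+1$ in place of $j$. Since $\Phi\le\sigma_J$, the second outcome cannot occur for $j=J$.

Put $S=\sigma_j-\Phi$. While $\Phi>\sigma_{j-1}$, every nearest point $\p$ has $1/(2h)\ge\sigma_j$. By \eqref{e:eikonal},
\begin{equation}\label{e:slope}
\|\nabla\varphi_\p(\x)\|^2\ge c\Bigl(\frac1{2h}-\Phi(\x)\Bigr)\ge c\,S(\x)\qquad\text{if }\|\x\|\le3 .
\end{equation}
Lemma~\ref{lem:monotone} and Taylor's theorem give
\[
\Phi(\x_{k+1})\ge\Phi(\x_k)+\langle\bg_k,\e_k\rangle-O(\eps^2),
\]
where $\bg_k=\pm\nabla\varphi_\p(\x_k)$ for a nearest point $\p$ to $\x_k$. We observe $S$ at the times when $\|\x_k\|\le3$, which are at most two steps apart. The linear term of a second step has conditional mean zero, so by Jensen's inequality it cannot decrease the mean absolute value of the sum of the linear terms. Thus Lemma~\ref{lem:exit} applies with $s_-=M\eps^2$ and $s_+=\sigma_j-\sigma_{j-1}$. The expected exit time is $\eps^{-O(1)}$, and we reach $S\le M\eps^2$ with probability at least $\eps^{O(1)}$.

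Fix a small constant $\zeta>0$. While $\zeta\eps^2<S\le M\eps^2$, we take a directed step along $\bg_k$ whose length is a small multiple of $\sqrt S$. Whenever the norm exceeds $3$, we take a directed step with the current point as target. By \eqref{e:slope}, each such round reduces $S$ by a fixed factor. So $O(1)$ directed steps lead to a point $\x$ with $\|\x\|\le3$ and $S\le\zeta\eps^2$. We may assume that $\Phi(\x)<\sigma_j+\eps^2$. Let $\p$ be a nearest point to $\x$.

If $1/(2h)>\sigma_j$, then $\|\nabla\varphi_\p(\x)\|\ge c$ by \eqref{e:slope}, and some target has $\Phi\ge\sigma_j+c\eps$. If $1/(2h)=\sigma_j$ and $\zeta$ is small, then by nondegeneracy $\x$ is within $\eps/4$ of a critical point $\y$ of $\varphi_\p$. Suppose that $\y$ is not a summit, and let $\p'$ be a nearest point to $\y$ with $P_B\p'\ne\ba$. Either $|\varphi_{\p'}(\y)|>\sigma_j$, or $\varphi_{\p'}(\y)=\varphi_\p(\y)$, in which case $\nabla\varphi_{\p'}(\y)\ne\bo$ by \eqref{e:gradient}. Again some target has $\Phi\ge\sigma_j+c\eps$. Given such a target, at most two directed steps lead to $\|\x\|\le3$ and $\Phi(\x)\ge\sigma_j+\eps^2$, as required.

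\textbf{Step 2: reaching $\BB_{\eps/4}(\bo)$.} We may assume that the summit is $r\bu$, with $r>0$ and $\|\bu\|=1$. The computation behind \eqref{e:spheresite}, now without error terms, gives $\ba=2r\bu/(1+r^2)$. Since $A'$ is finite, $C=C_\p$ on an open cone $\Gamma$ containing $\bu$. Let $r_0=\min\{r,1/r\}$. After at most one step, the iterate is within $O(\eps)$ of $r_0\bu$.

The segment $[0,r_0]\bu$ avoids $\ba$, and the involution $C_\p$ maps it into $\Gamma\setminus\{\ba\}$. So there is $\omega\in\left]0,1\right[$ such that the balls $\BB_{2\omega\tau}(\tau\bu)$, for $0<\tau\le r_0$, lie in $\Gamma$ and have their images in one compact subset of $\Gamma\setminus\{\ba\}$. If $\x_k\in\BB_{\omega\tau}(\tau\bu)$ and $\eps\le\omega\tau$, it follows that
\[
\x_{k+2}=C_\p\bigl(C_\p(\x_k+\e_k)+\e_{k+1}\bigr)=\x_k+\e_k+D_k\e_{k+1}+O(\eps^2),
\]
where $D_k$ is the derivative of $C_\p$ at $C_\p\x_k$, which is bounded. We observe $S=\|\x-\tau\bu\|^2/(\omega\tau)^2$ at every second step. Lemma~\ref{lem:exit} applies with $\eps/(\omega\tau)$ in place of $\eps$, with $s_-=1/64$ and $s_+=1$, and with constants independent of $\tau$. This requires only that $\tau\ge K_3\eps$ for a suitable constant $K_3$.

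Consequently, from $\BB_{\omega\tau/2}(\tau\bu)$ we reach $\BB_{\omega\tau/8}(\tau\bu)$ with probability at least $c$, and the expected exit time is $O(\eps^{-2})$. The smaller ball lies in $\BB_{\omega\tau'/2}(\tau'\bu)$, where $\tau'=(1-\omega/8)\tau$. Starting from $\tau=r_0$, we reach $\tau<K_3\eps$ after $O(\log(1/\eps))$ rounds, with probability at least $\eps^{O(1)}$.

The iterate $\x$ now has norm $O(\eps)$. We take $O(1)$ pairs of directed steps. The first step of each pair targets a point of the segment from $\x$ to $\eps\x/(8\|\x\|)$, and these points advance along the segment by at most $\eps/4$ at a time. The second step targets the current point. All perturbed points lie in $\Gamma$, so each pair ends within $O(\eps^3)$ of its first target. We thus arrive in $\BB_{\eps/4}(\bo)$.

\textbf{Step 3: conclusion.} A directed step with target $\eps\z/4$ completes the attempt. Uniformly in its starting point, an attempt has expected duration $\eps^{-O(1)}$ and succeeds with probability at least $\eps^{O(1)}$. We repeat attempts until one succeeds, and the strong Markov property gives the theorem.
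\end{proof}

\section{Methods that can be trapped}\label{s:examples}

The following examples show that Theorem~\ref{thm:main} is not a general effect of noise.

\begin{example}[Douglas--Rachford and alternating projections]
Let $A=\{-1,1\}^3$ and $B=\bv^\perp$, where $\bv=(2,1,1)$. This is a real phase retrieval problem with solutions $\pm(1,-1,-1)$, and (S) holds after scaling. We have $P_B(1,1,-1)=(\frac13,\frac23,-\frac43)$, and errors of norm less than $\frac13$ do not change the signs of this vector. So it forms a trap for $P_BP_A$.

For DR, let $W$ be the set of $\w\in\R^3$ such that $w_2>0>w_3$ and
\[
-1.1\le\sigma\langle\w,\bv\rangle\le3.2\qquad\text{for each }\sigma\in\{-1,1\}\text{ with }\sigma w_1\ge0 .
\]
It contains the ball of radius $0.01$ about $(1,1,-1)$. For $\w\in W$ we have $P_A\w=(\sigma,1,-1)$ with $\sigma w_1\ge0$. Writing $y=\sigma\langle\w,\bv\rangle$, we compute
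\[
T_{A,B}\w=\Bigl(\frac{\sigma(y-1)}3,\ 1+\frac{\sigma(y-4)}6,\ -1+\frac{\sigma(y-4)}6\Bigr),\qquad\langle T_{A,B}\w,\bv\rangle=\sigma(y-2).
\]
Let $\w'=T_{A,B}\w+\e$ with $\|\e\|\le0.01$, so that $|\langle\e,\bv\rangle|\le0.025$. Since $|y-4|\le5.1$, we have $w_2'>0>w_3'$. If $\sigma w_1'\ge0$, then $y\ge0.97$ and $\sigma\langle\w',\bv\rangle\in[-1.055,1.225]$. If $-\sigma w_1'\ge0$, then $y\le1.03$ and $-\sigma\langle\w',\bv\rangle\in[0.945,3.125]$. Hence $\w'\in W$. Whatever errors of norm at most $0.01$ occur, DR only ever projects onto the infeasible points $(\pm1,1,-1)$.
\end{example}

\begin{example}[CRM without (S) or (H)]
In $\R^2$, let $B$ be the horizontal axis and $\p_\pm=(\pm\frac12,\frac{\sqrt3}2)$. Let $A$ consist of the solution $(3,0)$ and two short segments, centered at $\p_\pm$ and lying on the lines that join $\p_\pm$ to $(\mp1,0)$. The unique nearest point to $(\pm1,0)$ is $\p_\pm$, and CRM sends every point of $B$ near $(\pm1,0)$ exactly to $(\mp1,0)$. These two points form a trap. By Theorem~\ref{thm:main}, no trap remains once a coordinate is appended.
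\end{example}

\begin{example}[Relaxed CRM]
For each $\lambda\in\left]0,2\right[\setminus\{1\}$, we construct a trap for $C^\lambda:=(1-\lambda)\Id+\lambda C$. We use coordinates $(x,y,s)$ in $\R^3$, with $B=\{y=0\}$ and $A\subset\{s=0\}$, so that (H) holds after scaling.

Let $\lambda>1$, and take $A=\{(0,1,0),(R,0,0)\}$ with $R$ large. Where the first point is nearest, $C^\lambda$ changes the norm by $r\mapsto(\lambda-1)r+\lambda/r$. This map fixes $\sqrt{\lambda/(2-\lambda)}$, and its derivative there is $2\lambda-3\in\left]-1,1\right[$. A thin annulus in $B$ is therefore a trap.

Let $\lambda<1$. In the plane $s=0$, and for small $v>0$, put
\begin{align*}
\x_1&=(0,0), & \p_1&=\bigl(\sqrt\lambda,\ \sqrt{1-\lambda}\bigr),\\
\x_2&=(\sqrt\lambda,0), & \p_2&=\bigl(\sqrt\lambda+v,\ (1-\lambda-v\sqrt\lambda-v^2)^{1/2}\bigr),\\
\x_3&=(R,0), & \p_3&=\bigl(R-\lambda/R,\ (1-\lambda^2/R^2)^{1/2}\bigr),
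\end{align*}
where $R=\sqrt\lambda+\lambda(1-\lambda-v\sqrt\lambda)/v>10$. Let $A$ consist of the solution $(-10,0)$ and three short segments, centered at the points $\p_i$ and perpendicular to $\x_i-\p_i$. We have
\[
\|\x_1-\p_2\|^2=\|\x_1-\p_1\|^2+v\sqrt\lambda,\qquad\|\x_2-\p_1\|^2=\|\x_2-\p_2\|^2+v\sqrt\lambda,
\]
and it follows that $\p_i$ is the unique nearest point to $\x_i$. By \eqref{e:CRM}, $C^\lambda$ maps $\x_1\mapsto\x_2\mapsto\x_3\mapsto\x_1$. The map $C$ is smooth near each $\x_i$, and it is locally constant along the $x$-axis. In the coordinates $(x,s)$, the Jacobian of $C^\lambda$ at $\x_i$ is
\[
\operatorname{diag}\Bigl(1-\lambda,\ \ 1-\lambda\frac{\|\x_i-\p_i\|^2}{\|\x_i-P_B\p_i\|^2}\Bigr).
\]
The second entry vanishes for $i=1$. The product along the cycle has eigenvalues $(1-\lambda)^3$ and $0$, so a neighbourhood of the cycle is a trap.
\end{example}

\section{Conclusion}\label{s:conclusion}

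In \cite{DHL}, small errors off the subspace spoil the local rate of CRM. We have shown that small random errors within the subspace give it a global guarantee. For consistent problems on a sphere centered in $B$, and for all consistent compact problems after one coordinate is appended, CRM has no traps. By Section~\ref{s:examples}, every other fixed relaxation parameter in $\left]0,2\right[$ loses this guarantee.

These results do not show that CRM is an efficient global solver. The constant in Theorem~\ref{thm:main} is very large when $\eps$ is small, and the exponent in Theorem~\ref{thm:finite} depends on the instance. Our errors are random, so the theorems do not apply as they stand to deterministic rounding. When the solution set is infinite, Theorem~\ref{thm:convergence} gives convergence of the distance to that set, and we have not shown convergence to a single point. Natural next questions are the true dependence of the escape time on $\eps$ for curved sets, such as those of complex phase retrieval, and whether larger errors make the same escape mechanism useful in computation.

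\end{document}
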